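\documentclass[a4paper,11pt]{article}

\usepackage[left=3cm,right=3cm,top=3.5cm,bottom=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Pr}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Dice}{\mathcal{D}}

\title{Approximate Equilibria in Graphical Games\\ and Nontransitive Dice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In $k$-player games, strategies of constant support can guarantee a
$(1-\frac1k)$-Nash equilibrium and nothing better. We ask how this
threshold depends on which players affect each other, and determine it
for every directed interaction graph $G$. Give the players independent
dice, and say that a player wins if he rolls higher than everyone who
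affects him. The threshold is $1-p(G)$, where $p(G)$ is the largest
winning probability that can be given to all players at once. It equals
$1/(4\cos^2\frac{\pi}{k+2})$ on the directed $k$-cycle, and its supremum
over undirected trees is $\frac34$. It is bounded away from 1 on a class
of graphs exactly when the class has bounded degeneracy. For games with
$n$ strategies per player, we also show that beating the threshold takes
support $\Theta(\log n)$ in the worst case on every fixed undirected graph
with an edge, but only $(\log n)^{\Theta(1/k)}$ on a directed cycle of
fixed length $k$.
\end{abstract}

\section{Introduction}

Let $G$ be a directed graph without loops on the players $1,\ldots,k$, and
let $N(i)$ be the set of out-neighbours of $i$. We say that $i$
{\em watches} the players in $N(i)$. In a {\em game on $G$}, or graphical
game~\cite{KLS}, each player has $n\geq2$ pure strategies, and the payoff
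$u_i\in[0,1]$ of player $i$ depends only on his own strategy and on those
of the players he watches. We write $\Delta=\max_i|N(i)|$, and $w_i$ for
the number of players who watch $i$. Two players who watch each other form
a directed cycle of length 2, and $G$ is {\em undirected} if watching is
always mutual. Normal form games are the games on the complete graph $K_k$.

The {\em regret} of a player in a mixed-strategy profile is the most he
can gain by changing his own strategy. A profile in which no regret exceeds
$\epsilon$ is an {\em $\epsilon$-Nash equilibrium}. A profile has
{\em support at most $t$} if no player uses more than $t$ pure strategies.
The {\em threshold} $\epsilon(G)$ is the infimum of those $\epsilon$ for
which there is a $t$, independent of $n$, such that every game on $G$ has
an $\epsilon$-Nash equilibrium of support at most $t$. We write $\log$ for
the binary logarithm.

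\subsection{Recent work}

For two players the threshold is $\frac12$, by the algorithm of Daskalakis,
Mehta and Papadimitriou~\cite{DMP} and the lower bound of Feder, Nazerzadeh
and Saberi~\cite{FNS}. Briest, Goldberg and R\"oglin~\cite{BGR}, and
independently H\'emon, de Rougemont and Santha~\cite{HRS}, proved that
$\epsilon(K_k)=1-\frac1k$. With support $O(\log n)$, any fixed
$\epsilon>0$ can be reached for fixed $k$~\cite{A94,LMM}. Recent papers on
$k$-player games drop the restriction on supports, and give better
algorithms~\cite{TDF} and hardness amplification~\cite{DLWZ}.

Our question comes from the two proofs in~\cite{BGR}. Their lower bound
obtains $\frac1k$ from a game in which only one of the $k$ players can win.
Their algorithm obtains it from a telescoping product of probabilities.
Neither argument indicates what should replace $\frac1k$ when some players
do not interact, so that several can win at once. Ortiz~\cite{O14} remarks
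that constant approximation guarantees of this kind had not been studied
for general graphical games. The computational threshold for graphical
games with two strategies per player has since been found~\cite{DFHM}, but
there the support size is no restriction. We know of no earlier study of
$\epsilon(G)$.

The closest lower bounds concern well-supported equilibria of 2-player
games. Anbalagan et al.~\cite{ANSV,AHLNVW} derive them from digraphs that
have no short cycles and in which every small set of vertices is dominated.
We use digraphs of the same kind.

We also draw on work about nontransitive dice, which goes back to Steinhaus
and Trybu{\l}a~\cite{ST} and Usiskin~\cite{U64}. For $k\geq3$ and
independent real random variables $X_1,\ldots,X_k$, with $X_0=X_k$, it is
known that
\begin{equation}\label{eq:known}
 \min_{1\leq j\leq k}\Pr{X_j>X_{j-1}}\leq 1-\frac{1}{4\cos^2\frac{\pi}{k+2}}\enspace;
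\end{equation}
see~\cite{K21} and~\cite[Eq.~(1.7)]{VH}. The same constant is the edge
density that forces a transversal cycle in a multipartite
graph~\cite{BSTT,N11}. Lemma~\ref{lem:transversal} below extends this
agreement from cycles to all directed graphs.

\subsection{Our Results}

Let $p(G)$ be the largest $p$ for which there are independent dice such
that each player, with probability at least $p$, rolls higher than everyone
he watches. Our main result is that for every $G$,
\[
 \epsilon(G)=1-p(G)\enspace.
\]
The threshold is attained with player $i$ using at most $w_i+1$ strategies,
and for fixed $G$ such a profile can be found by reading $O(n)$ payoffs.
For $K_k$ the formula gives the result of~\cite{BGR,HRS}, since at most
one of $k$ dice can be the strict maximum.

The formula has the following consequences. Here $G$ has {\em degeneracy}
$d$ if $d$ is the least number such that every non-empty set of players
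has a member who watches at most $d$ players of that set.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
interaction graph & threshold\\ \hline
directed $k$-cycle & $1/(4\cos^2\frac{\pi}{k+2})$\\
undirected trees & supremum $3/4$\\
degeneracy $d\geq1$ & infimum $d/(d+1)^{1+1/d}$, supremum $1-d^d/(d+1)^{d+1}$\\
spectral radius $\rho$ & at most $1-1/(1+\rho)$
\end{tabular}
\end{center}
For example, the threshold is $(3-\sqrt5)/2\approx0.382$ on the directed
triangle and $\frac13$ on the directed 4-cycle. Some trees have a higher
threshold than general 3-player games.

We then ask how much support is needed to beat the threshold on a fixed
graph. On every undirected graph with an edge, the answer is
$\Theta(\log n)$. On the directed $k$-cycle it lies between
$\Omega((\log n/\log\log n)^{1/(k-1)})$ and
$O((\log n)^{1/\lfloor k/2\rfloor})$, so the logarithmic lower bound fails
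for $k\geq4$. We do not determine the exact exponent for these cycles.

\section{Details of Results}

\subsection{Solutions with Constant Support}

In this section we prove that $\epsilon(G)=1-p(G)$, beginning with the
lower bound.

\begin{definition}
{\em Dice} for $G$ are independent real random variables $X_1,\ldots,X_k$,
each taking finitely many values, called its faces. The {\em winning
probability} of player $i$ is $p_i=\Pr{X_i>X_j\mbox{ for all }j\in N(i)}$.
Let $\Dice(G)$ be the set of $q\in[0,1]^k$ such that some dice have
$p_i\geq q_i$ for all $i$, and let $p(G)=\sup_{q\in\Dice(G)}\min_iq_i$.
\end{definition}

Suppose that each player names a number and is paid 1 if it exceeds the
numbers of those he watches. Then the payoff vector of every profile lies
in $\Dice(G)$. To turn low payoffs into high regrets, we need every player
to have a deviation that always wins. This fails in a finite game, since
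the largest number cannot be beaten. We must therefore replace the order
on numbers by a relation that has cycles, and show that the players cannot
profit from these cycles.

\begin{definition}
A {\em contest} on $G$ consists of disjoint finite sets $F_1,\ldots,F_k$ of
faces, a probability distribution $\mu_i$ on each $F_i$, and a relation
$a\succ b$ (``$a$ beats $b$''), which can hold only if $a\in F_i$ and
$b\in F_j$ with $j\in N(i)$. For $a\in F_i$ put
\[
 g_j(a)=\mu_j(\{b\in F_j:a\succ b\}),\qquad
 f(a)=\prod_{j\in N(i)}g_j(a)\enspace.
\]
The winning probability of $i$ is $p_i=\sum_{a\in F_i}\mu_i(a)f(a)$, and
$(p_1,\ldots,p_k)$ is the {\em winning vector}. A directed cycle of $\succ$
is {\em transversal} if its faces belong to distinct players. The contest
is {\em ordered} if each $F_i$ has a linear order such that, whenever
$a'<a$, the face $a$ beats every face that $a'$ beats, and every face that
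beats $a$ also beats $a'$.
\end{definition}

Dice define an acyclic contest. Conversely, the faces of an acyclic contest
can be numbered so that each has a higher number than those it beats. Hence
the winning vector of an acyclic contest lies in $\Dice(G)$.

The first lemma is a dimension argument, used in the same way for density
problems in~\cite{BSTT,N11}.

\begin{lemma}\label{lem:few}
In any contest, the distributions can be changed so that each $\mu_i$ uses
at most $w_i+1\leq k$ faces and no winning probability decreases.
Consequently $\Dice(G)$ is compact, and $p(G)$ is attained by dice in which
$X_i$ has at most $w_i+1$ faces.
\end{lemma}

\begin{proof}
Treat the players in turn. With the other distributions fixed, $p_i$ and
the winning probabilities of the $w_i$ players who watch $i$ are linear in
$\mu_i$. The remaining ones do not depend on $\mu_i$. Maximise $p_i$ over
$\mu_i\geq0$, keeping the total mass and those $w_i$ probabilities fixed.
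This linear program has $w_i+1$ equations, so an optimal vertex has at most
$w_i+1$ non-zero entries.

There are finitely many relations on at most $k$ faces per player. For each
of them the winning vector is a continuous function on a product of
simplices. This gives compactness.
\end{proof}

The next lemma uses the shifting technique of extremal set
theory~\cite{F87}.

\begin{lemma}\label{lem:shift}
For every contest with rational probabilities there is an ordered contest
whose winning probabilities are at least as large. If the ordered contest
has a transversal cycle, then the original one has a transversal cycle of
the same length.
\end{lemma}

\begin{proof}
Split faces into identical copies, so that each player has $L$ equally
likely faces, and give these the ranks $1,\ldots,L$. For two faces $a'<a$
of a player $i$, define a {\em shift} by the following two changes.
\begin{itemize}
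\item For each $b$ with $a'\succ b$ and $a\not\succ b$, replace
$a'\succ b$ by $a\succ b$.
\item For each $c$ with $c\succ a$ and $c\not\succ a'$, replace
$c\succ a$ by $c\succ a'$.
\end{itemize}

Every other face beats as many faces of each player as before, so its value
of $f$ is unchanged. Let $B_j$ and $B_j'$ be the subsets of $F_j$ beaten by
$a$ and $a'$ before the shift. Then $f(a)$ and $f(a')$ are the measures of
$B=\prod_{j\in N(i)}B_j$ and $B'=\prod_{j\in N(i)}B_j'$. After the shift
they are the measures of
\[
 \prod_{j\in N(i)}(B_j\cup B_j')\supseteq B\cup B'
 \qquad\mbox{and}\qquad
 \prod_{j\in N(i)}(B_j\cap B_j')=B\cap B'\enspace.
\]
Thus $f(a)+f(a')$, and with it $p_i$, does not decrease.

Consider a transversal cycle after the shift. It contains at most one of
$a$ and $a'$, and if it contains neither, it was already present. If it
contains $c\succ a\succ b$, where possibly $b=c$, then before the shift $c$
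beat both of $a,a'$ and at least one of them beat $b$. If it contains
$c\succ a'\succ b$, then before the shift $c$ beat at least one of them and
both beat $b$. In each case there was already a transversal cycle through
the same players.

A shift that changes the relation increases the bounded integer
$\sum_{x\succ y}(\mathrm{rank}(x)-\mathrm{rank}(y))$. So after finitely
many shifts no shift changes anything, which means that the contest is
ordered.
\end{proof}

\begin{lemma}\label{lem:transversal}
The winning vector of a contest with no transversal cycle lies in
$\Dice(G)$.
\end{lemma}

\begin{proof}
Since $\Dice(G)$ is closed, we may assume that the probabilities are
rational, and then by Lemma~\ref{lem:shift} that the contest is ordered. We
claim that it is now acyclic. Otherwise take a shortest cycle. It is not
transversal, so it contains two faces $a'<a$ of one player. Let $c$ be the
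face that precedes $a$ on the cycle. Since $c\succ a$, we have $c\succ a'$.
Following the cycle from $a'$ to $c$ and then returning directly to $a'$
gives a shorter cycle, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that $G$ has a directed cycle, and let $\ell\geq2$ be the length of
a longest one. For all sufficiently large $n$ there is a game on $G$, with
$n$ strategies per player and payoffs in $\{0,1\}$, in which every profile
of support at most
\[
 \frac{1}{6\Delta}\left(\frac{\log n}{\log\log n}\right)^{1/(\ell-1)}
\]
gives some player regret at least $1-p(G)$.
\end{theorem}

\begin{proof}
Let $m=\lfloor\frac16(\log n/\log\log n)^{1/(\ell-1)}\rfloor\geq2$. We need
a relation $\succ$ on $n$ strategies such that
\begin{enumerate}
\item[(i)] any $m$ strategies are all beaten by a single strategy, and
\item[(ii)] there is no closed walk of length at most $\ell$.
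\end{enumerate}
Relations with these two properties were obtained in~\cite{AHLNVW} using
additive number theory. We construct one directly in order to bound its
size.

A strategy is a sequence $S=(S_0,\ldots,S_{\ell-1})$ of non-empty subsets
of $\{1,\ldots,2m^\ell\}$ with $|S_r|\leq m^r$. Let $S\succ T$ if
\[
 T_{r-1}\subseteq S_r\quad(1\leq r<\ell)
 \qquad\mbox{and}\qquad
 S_0\cap(T_0\cup\dots\cup T_{\ell-1})=\emptyset\enspace.
\]
Given $m$ strategies $T$, let $S_r$ be the union of their sets $T_{r-1}$
for $r\geq1$. Together these strategies contain at most
$m(1+m+\dots+m^{\ell-1})<2m^\ell$ numbers, so an unused number is available
for $S_0$. This proves (i). For (ii), suppose that
$T^0\succ T^{r}\succ\dots\succ T^1\succ T^0$ with $0\leq r<\ell$. Then
$T^0_0\subseteq T^1_1\subseteq\dots\subseteq T^r_r$, which contradicts
$T^0\succ T^r$.

The logarithm of the number of strategies is at most
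\[
 2m^{\ell-1}\log(2m^\ell)\leq
 \frac{\log n}{3\log\log n}\cdot3\log\log n=\log n\enspace.
\]
We add identical copies of strategies until there are exactly $n$, which
preserves (i) and~(ii).

Pay player $i$ the amount 1 if his strategy beats the strategies of all
players in $N(i)$, and 0 otherwise. A mixed-strategy profile is then a
contest whose winning probabilities are the expected payoffs. A transversal
cycle would follow a directed cycle of $G$, so by (ii) there is none. By
Lemma~\ref{lem:transversal}, some player has payoff at most $p(G)$. Under
the stated bound on the support, the players he watches use at most $m$
strategies in total. By (i) he has a response with payoff~1.
\end{proof}

The matching upper bound turns any dice into an algorithm.

\begin{theorem}\label{thm:upper}
Let $X_1,\ldots,X_k$ be dice for $G$ with winning probabilities $p_i$.
Every game on $G$ has a profile in which each player $i$ has regret at most
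$1-p_i$ and uses at most as many strategies as $X_i$ has faces. For fixed
$G$ and fixed dice, it can be found with $O(n)$ payoff queries and
arithmetic operations.
\end{theorem}

\begin{proof}
We assign a pure strategy $s_i(x)$ to each face $x$ of each die $X_i$. Let
$E_{i,x}$ be the event that $X_j<x$ for all $j\in N(i)$.
\begin{enumerate}
\item Go through the pairs $(i,x)$ in non-decreasing order of $x$.
\item If $\Pr{E_{i,x}}=0$, choose $s_i(x)$ arbitrarily. Otherwise let
$s_i(x)$ be a best response to the distribution of
$(s_j(X_j))_{j\in N(i)}$ conditioned on $E_{i,x}$. This distribution
involves only strategies that have already been chosen.
\item Let each player $i$ use the mixed strategy $s_i(X_i)$.
\end{enumerate}
This computes a constant number of best responses, each to a distribution
of constant support.

Fix a deviation $s$ of player $i$ and condition on $X_i=x$, which does not
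affect the other dice. Conditioned also on $E_{i,x}$, the expected gain
from playing $s$ in place of $s_i(x)$ is at most 0. Outside $E_{i,x}$ the
gain is at most 1. Hence the overall gain is at most
\[
 \sum_x\Pr{X_i=x}\bigl(1-\Pr{E_{i,x}}\bigr)=1-p_i\enspace.\qedhere
\]
\end{proof}

The algorithm of~\cite{BGR} is the case in which $G=K_k$ and $X_i$ shows
$k+1-i$ with probability $\frac1{k+1-i}$, and 0 otherwise.

\begin{corollary}\label{cor:main}
For every $G$ we have $\epsilon(G)=1-p(G)$. Every game on $G$ has an
$\epsilon(G)$-Nash equilibrium in which player $i$ uses at most $w_i+1$
strategies.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} to the dice of Lemma~\ref{lem:few}. If $G$
has a directed cycle, Theorem~\ref{thm:lower} gives the matching lower
bound. Otherwise, constant dice that follow a topological order give
$p(G)=1$.
\end{proof}

\subsection{Thresholds of Particular Graphs}

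By Corollary~\ref{cor:main} we now only have to reason about dice. The
first bound generalises $1-\frac1k$, since $K_k$ has spectral radius $k-1$.

\begin{theorem}
If the adjacency matrix $A$ of $G$ has spectral radius $\rho$, then
$\epsilon(G)\leq1-\frac1{1+\rho}\leq1-\frac1{1+\Delta}$.
\end{theorem}

\begin{proof}
For $\lambda>\rho$, the vector $v=\sum_{r\geq0}\lambda^{-r}A^r\mathbf{1}$
is positive and satisfies $Av\leq\lambda v$. Take independent variables on
$[0,1]$ with $\Pr{X_i\leq x}=x^{v_i}$. Player $i$ wins with probability
\[
 \int_0^1v_ix^{v_i-1}x^{(Av)_i}\,dx=\frac{v_i}{v_i+(Av)_i}
 \geq\frac1{1+\lambda}\enspace.
\]
Ties have probability 0, so rounding to a fine grid gives dice with
arbitrarily close winning probabilities. Now let $\lambda$ tend to $\rho$,
and recall that $\rho\leq\Delta$.
\end{proof}

In the directed cycle $C_k$, player $j$ watches only player $j-1$, where
player 0 is another name for player $k$.

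\begin{theorem}\label{thm:cycle}
For $k\geq2$ we have $\epsilon(C_k)=1/(4\cos^2\frac{\pi}{k+2})$, and this
is attained with support at most 2.
\end{theorem}

\begin{proof}
The lower bound follows from~\eqref{eq:known}, which is trivial for $k=2$.
For the upper bound we recall the classical optimal dice, which we will
need again. Let $\theta=\frac\pi{k+2}$, and for $0\leq j\leq k$ let
\[
 h_j=\frac{\sin((j+2)\theta)}{2\cos\theta\,\sin((j+1)\theta)}\enspace,
 \qquad\mbox{so that}\qquad
 1-h_j=\frac{\sin(j\theta)}{2\cos\theta\,\sin((j+1)\theta)}\enspace.
\]
These numbers lie in $[0,1]$ and satisfy
\begin{equation}\label{eq:h}
 h_0=1,\qquad h_k=0,\qquad
 (1-h_j)h_{j-1}=\frac1{4\cos^2\theta}\quad(1\leq j\leq k)\enspace.
\end{equation}
For $1\leq j\leq k$, let $X_j$ show $k+j$ with probability $h_j$, and $j$
otherwise. Player $j$ then loses with probability $(1-h_j)h_{j-1}$.
\end{proof}

Next we find the exact extremes of the threshold for each degeneracy. The
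constant $d^d/(d+1)^{d+1}$ is familiar from Shearer's work on the Lov\'asz
Local Lemma~\cite{S85}, where deep trees are also the extremal examples.

\begin{theorem}\label{thm:degeneracy}
If $G$ has degeneracy $d\geq1$, then
\[
 \frac{d}{(d+1)^{1+1/d}}\leq\epsilon(G)\leq1-\frac{d^d}{(d+1)^{d+1}}\enspace,
\]
and the upper bound can be guaranteed with support at most 2. Both bounds
are best possible for every $d$. The upper bound is approached by
undirected graphs, which are trees when $d=1$.
\end{theorem}

\begin{proof}
Write
\[
 \alpha=\max_{0\leq y\leq1}y(1-y^d)=\frac d{(d+1)^{1+1/d}}\enspace,\qquad
 \kappa=\max_{0\leq q\leq1}q(1-q)^d=\frac{d^d}{(d+1)^{d+1}}\enspace.
\]

{\em The lower bound.} There is a non-empty set $S$ of players, each of
whom watches at least $d$ members of $S$. Take any dice and any
$y\in(0,1)$. Let $m_i$ be the smallest face with $\Pr{X_i\leq m_i}\geq y$,
and choose $i\in S$ with the smallest $m_i$. Every $j\in S$ satisfies
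$\Pr{X_j<m_i}\leq y$. Player $i$ loses if $X_i\leq m_i$ and some player he
watches rolls at least $m_i$. Hence $1-p_i\geq y(1-y^d)$, and we maximise
over $y$.

{\em The lower bound is best possible.} Arrange $L\geq2$ layers of $d$
players in a cycle, and let each player watch the whole preceding layer.
This graph has degeneracy $d$. A die in layer $r\in\{1,\ldots,L\}$ shows
$r$ with probability $y_r=\frac{r-1}{L-1}$, and $L+r$ otherwise. The
players in layer 1 always win. A player in layer $r\geq2$ loses with
probability $y_r(1-y_{r-1}^d)\leq\alpha+\frac1{L-1}$.

{\em The upper bound.} Number the players so that each watches at most $d$
players with higher numbers. Let $X_i$ show $i$ with probability
$\frac1{d+1}$, and 0 otherwise. Player $i$ wins if $X_i=i$ and the
higher-numbered players he watches roll 0. So $p_i\geq\kappa$.

{\em The upper bound is best possible.} Fix $0<\delta<1$, an integer $H>2d$,
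and an integer $M$ with $(1-\delta)^M\leq\delta$. Take the complete $M$-ary
tree of height $H$, and join each vertex by undirected edges to its
ancestors at distance at most $d$. The resulting graph $G$ has degeneracy
$d$. Consider dice in which all winning probabilities are at least
$p>2\delta$.

For a vertex $v$, let $m(v)$ be the smallest face with
$\Pr{X_v>m(v)}\leq\delta$. Then $\Pr{X_v<m(v)}\leq1-\delta$. Let $v_0$ be
the root, and let $v_{s+1}$ be a child of $v_s$ that minimises $m(\cdot)$.
Write $m_s=m(v_s)$ and, for $s<H$, $q_s=\Pr{X_{v_s}>m_{s+1}}$.

For $s<H$, the probability that all children of $v_s$ roll less than
$m_{s+1}$ is at most $(1-\delta)^M\leq\delta$. So with probability at least
$p-2\delta>0$,
\[
 v_s\mbox{ wins}\qquad\mbox{and}\qquad m_{s+1}<X_{v_s}\leq m_s\enspace.
\]
In particular $m_0>m_1>\dots>m_H$. If $s\geq d$, this event also implies
$X_{v_{s-r}}<m_s\leq m_{s-r+1}$ for $1\leq r\leq d$. By independence,
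\[
 p-2\delta\leq q_s\prod_{r=1}^d(1-q_{s-r})\qquad(d\leq s<H)\enspace.
\]
Multiply these $H-d$ inequalities. The right-hand side contains
$q_s(1-q_s)^d\leq\kappa$ for each $s$ with $d\leq s<H-d$, and its other
factors are at most 1. Thus $p(G)\leq2\delta+\kappa^{(H-2d)/(H-d)}$, which
tends to $\kappa$ as $\delta\to0$ and $H\to\infty$.
\end{proof}

Graphs of degeneracy 0 have no directed cycle and so have threshold 0. The
lower bound of Theorem~\ref{thm:degeneracy} tends to 1 as $d$ grows, which
gives the following.

\begin{corollary}
The thresholds of a class of directed graphs are bounded away from 1 if and
only if the class has bounded degeneracy.
\end{corollary}

\subsection{Solutions with non-constant support}

The support bound of Theorem~\ref{thm:lower} depends on $\ell$ because we
excluded all transversal cycles. For undirected graphs it is enough to
exclude cycles of length 2.

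\begin{lemma}\label{lem:undirected}
If $G$ is undirected, then the winning vector of any contest with no cycle
of length 2 lies in $\Dice(G)$.
\end{lemma}

\begin{proof}
Let $\mathcal{A}$ be the set of winning vectors of contests without
2-cycles. Let $\mathcal{O}\subseteq\mathcal{A}$ be the compact set obtained
from those contests that are also ordered and have at most $k$ faces per
player. A 2-cycle is always transversal, and deleting faces keeps a contest
ordered. So by Lemmas~\ref{lem:shift} and~\ref{lem:few}, rational
approximation and compactness, every vector in $\mathcal{A}$ is
coordinatewise at most some vector in $\mathcal{O}$.

Given $p\in\mathcal{A}$, choose $q\in\mathcal{O}$ with $q\geq p$ and with
$\sum_iq_i$ as large as possible. Then
\begin{equation}\label{eq:pareto}
 \mbox{no }q'\in\mathcal{A}\mbox{ satisfies }q'\geq q\mbox{ and }q'\neq q.
\end{equation}
Take an ordered contest without 2-cycles that has winning vector $q$, and
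delete its faces of probability 0. Call a face $a$ {\em live} if $f(a)>0$.
We claim that there is no cycle of live faces. This will suffice, because
removing all relations $a\succ b$ in which $a$ is not live then leaves an
acyclic contest with the same winning vector.

Suppose that $a_1\succ a_2\succ\dots\succ a_r\succ a_1$ is a cycle of
distinct live faces, so $r\geq3$. Take indices modulo $r$. Let $i_s$ be the
owner of $a_s$, and put
\[
 m_s=\mu_{i_s}(a_s),\quad M_s=\mu_{i_s}(\{a:a\leq a_s\}),\quad
 g_s^+=g_{i_{s+1}}(a_s),\quad g_s^-=g_{i_{s-1}}(a_s)\enspace.
\]
Since $G$ is undirected, both $g_s^+$ and $g_s^-$ are factors of $f(a_s)$,
so they are positive. The face $a_s$ beats $a_{s+1}$ and therefore all
lower faces of that player. It does not beat $a_{s-1}$, and therefore beats
no higher face of that player. Hence
\begin{equation}\label{eq:g}
 g_s^+\geq M_{s+1}\qquad\mbox{and}\qquad 0<g_s^-<M_{s-1}\enspace.
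\end{equation}

For a small $\tau>0$, reverse the outcome between $a_s$ and $a_{s+1}$ with
probability $\xi_s=\tau M_sM_{s+1}/(m_sm_{s+1})$, for each $s$. This lowers
$g_s^+$ by $\xi_sm_{s+1}$ and raises $g_s^-$ by $\xi_{s-1}m_{s-1}$. (If
$i_{s-1}=i_{s+1}$, both changes apply to the same factor.) The value of $f$
does not change outside the cycle, and by~\eqref{eq:g},
\[
 \frac{d}{d\tau}\ln f(a_s)\Big|_{\tau=0}
 =\frac{M_s}{m_s}\left(\frac{M_{s-1}}{g_s^-}-\frac{M_{s+1}}{g_s^+}\right)>0\enspace.
\]
So for small $\tau$ every $f(a_s)$ strictly increases. This remains true if
we replace the $\xi_s$ by nearby rationals with a common denominator $L$.

The random reversals can be realised by a contest. Split each face $a$ into
$L$ equally likely copies $(a,z)$ with $0\leq z<L$. Reverse the outcome
between $(a_s,z)$ and $(a_{s+1},z')$ exactly when
$(z+z')\bmod L<\xi_sL$. Every copy of a face then has the values of $g_j$
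just computed, and there are no 2-cycles. This
contradicts~\eqref{eq:pareto}.
\end{proof}

\begin{theorem}\label{thm:log}
Let $G$ be an undirected graph with at least one edge, and let
$0<\delta<1$. For all sufficiently large $n$ there is a game on $G$, with
$n$ strategies per player and payoffs in $\{0,1\}$, in which every profile
of support at most $(1-\delta)(\log n)/\Delta$ gives some player regret at
least $\epsilon(G)$.
\end{theorem}

\begin{proof}
Let $m=\lfloor(1-\delta)\log n\rfloor$. Following Erd\H{o}s~\cite{E63},
take a random tournament on $n$ strategies. The probability that some $m$
strategies are not all beaten by a single strategy is at most
$n^m(1-2^{-m})^{n-m}$, which tends to 0. Fix a tournament in which this
does not happen, and define payoffs as in Theorem~\ref{thm:lower}. Every
profile is a contest without 2-cycles. By Lemma~\ref{lem:undirected}, some
player has payoff at most $p(G)$. Under the stated bound on the support, he
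has a response with payoff~1.
\end{proof}

By~\cite{LMM}, support $O(\log n)$ reaches any fixed $\epsilon>0$ on a fixed
graph, so the order of growth in Theorem~\ref{thm:log} is optimal. Our last
result shows that the theorem does not extend to directed graphs. It also
shows that the exponent $1/(\ell-1)$ in Theorem~\ref{thm:lower} cannot in
general be improved by more than a factor of~2.

\begin{theorem}\label{thm:beat}
For every $k\geq2$ there is a $\gamma>0$ such that every game on $C_k$ with
$n$ strategies per player has an $(\epsilon(C_k)-\gamma)$-Nash equilibrium
of support at most $\lceil(8\ln n)^{1/\lfloor k/2\rfloor}\rceil+3$.
\end{theorem}

\begin{proof}
Let $\epsilon=\epsilon(C_k)>\frac14$ and
$t=\lceil(8\ln n)^{1/\lfloor k/2\rfloor}\rceil$. Put
\[
 \beta=\frac1{10k},\qquad \omega=\frac{8^{-k}}{32},\qquad
 \sigma=\frac{\beta\omega}4,\qquad \eta=16\sigma,\qquad
 \gamma=\omega\eta=\frac{8^{-k}\sigma}2\enspace.
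\]
We write $u_j(s,y)$ for the payoff of player $j$ when he plays $s$ and
player $j-1$ plays $y$. An {\em $\eta$-best response} is one whose payoff
is within $\eta$ of the best. Suppose that there is no
$(\epsilon-\gamma)$-Nash equilibrium of support at most $t+3$. We will find
a pure profile in which every payoff is at least $\frac45$. This is a
contradiction, since $\frac15<\epsilon-\gamma$.

\medskip\noindent
{\em Step 1. In a profile of support at most $t+2$ whose regrets are all at
most $e=\epsilon+\gamma$, every regret exceeds $\epsilon-\sigma$.}

Otherwise some player $j$ has regret at most $e-\sigma$. Let player $j-1$
move a fraction $\sigma/2$ of his probability to a pure best response. His
regret becomes at most $(1-\sigma/2)e\leq e-\sigma/8$. The regret of $j$ is
convex in the strategy of $j-1$, so it is now at most $e-\sigma/2$. No other
regret changes. Repeat this with $j-1$ and $\sigma/8$ in place of $j$ and
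$\sigma$, and so on, for $k-1$ moves in total. Each player adds at most one
strategy, and all regrets end up at most $e-8^{-k}\sigma=\epsilon-\gamma$.
This contradicts our assumption.

\medskip
For the next step we need the profile that comes from the dice of
Theorem~\ref{thm:cycle}. Choose a pure strategy $a_1$ of player 1, and let
$a_j$ be a pure best response to $a_{j-1}$ for $j=2,\ldots,k$. Player $k$,
who is also player 0, plays $x_0=b_0=a_k$. For $j=1,\ldots,k-1$ in turn,
let $b_j$ be a pure best response to $x_{j-1}$, and let player $j$ play
$x_j=(1-h_j)a_j+h_jb_j$.

Put $D_j(s)=u_j(a_j,a_{j-1})-u_j(s,a_{j-1})\geq0$ for $j\geq2$, and
$D_1(s)=0$. Suppose that player $j-1$ plays
$y=(1-h_{j-1})a_{j-1}+h_{j-1}z$ for some mixed strategy $z$; for $j=1$ this
means $y=z$. Then for every $s$,
\begin{equation}\label{eq:gain}
 u_j(s,y)-u_j(a_j,y)\leq h_{j-1}u_j(s,z)-(1-h_{j-1})D_j(s)\leq h_{j-1}\enspace.
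\end{equation}
So if $j$ plays $a_j$ with probability $1-h_j$ and a best response to $y$
otherwise, then by~\eqref{eq:h} his regret is at most $\epsilon$.

For $1\leq j<k$, let $A_j$ be the set of pure $\eta$-best responses of
player $j$ to $x_{j-1}$. Let $A_0=A_k$ be the set of pure $\eta$-best
responses of player $k$ to $a_{k-1}$. All these sets are non-empty.

\medskip\noindent
{\em Step 2. Let $0\leq i<k$ and $j=i+1$, and let $T$ be the uniform
distribution on a multiset of $t$ elements of $A_i$. Then some $s\in A_j$
has $u_j(s,T)\geq1-\beta$.}

In the strategy of player $i$, replace $b_i$ by
$z=(1-\omega)b_i+\omega T$, and call the result $y$. Then replace
$b_{i+1},\ldots,b_{k-1}$, in this order, by best responses to the updated
strategy of the preceding player. The new profile has support at most
$t+2$. By~\eqref{eq:gain}, every player other than $i$ has regret at most
$\epsilon$. If $i\geq1$, player $i$ faces the same strategy as before, and
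his payoff has dropped by at most $\omega\eta=\gamma$. If $i=0$, he plays a
$\gamma$-best response to $a_{k-1}$, which his predecessor uses with
probability at least $1-h_{k-1}=1-\epsilon$. In both cases his regret is at
most $\epsilon+\gamma$.

Let $s$ be a pure best response of player $j$ to $y$. His regret equals
$(1-h_j)(u_j(s,y)-u_j(a_j,y))$, and by Step 1 it exceeds $\epsilon-\sigma$.
With~\eqref{eq:gain} and~\eqref{eq:h} this gives
\[
 \epsilon\,(1-u_j(s,z))+(1-h_j)(1-h_i)D_j(s)<\sigma\enspace.
\]
Since $1-h_r\geq\epsilon>\frac14$ for $r\geq1$, and $D_1=0$, we obtain
$1-u_j(s,z)\leq4\sigma$ and $D_j(s)\leq\eta$. The first inequality yields
\[
 1-u_j(s,T)\leq\frac{4\sigma}\omega=\beta
 \qquad\mbox{and}\qquad
 1-u_j(s,b_i)\leq\frac{4\sigma}{1-\omega}\leq\eta\enspace.
\]
Thus $s$ is an $\eta$-best response to $b_i$ and, if $i\geq1$, to $a_i$. It
is therefore also one to $x_i$. In all cases $s\in A_j$.

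\medskip\noindent
{\em Step 3. There is a pure profile in which every payoff is at least
$\frac45$.}

Step 2 provides maps $\phi_j:A_{j-1}^t\to A_j$ for $1\leq j\leq k$.
Applying $\phi_j$ to $t$ independent samples defines a continuous map from
distributions on $A_{j-1}$ to distributions on $A_j$. By Brouwer's theorem
there are distributions $\nu_0,\ldots,\nu_k=\nu_0$, each of which is mapped
to the next. (This is a variant of the sampling equilibrium of Osborne and
Rubinstein~\cite{OR}.)

Let $r=\lfloor k/2\rfloor$, and take a complete $t$-ary tree of height $r$.
Label its $R=t^r\geq8\ln n$ leaves by independent samples $W_1,\ldots,W_R$
from $\nu_0$. Label each node at height $j\geq1$ by applying $\phi_j$ to
the labels of its children. Let $Y_0,\ldots,Y_r$ be the labels on the path
from an independent, uniformly random leaf to the root. Each node of this
path below the root is a uniformly random child of its parent, so
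\[
 \E[1-u_j(Y_j,Y_{j-1})]\leq\beta\qquad(1\leq j\leq r)\enspace.
\]
Since the leaves are independent, their mutual informations with the root
satisfy
\[
 \sum_{l=1}^RI(W_l;Y_r)\leq I(W_1,\ldots,W_R;Y_r)\leq\ln n\enspace.
\]
The law of $(Y_0,Y_r)$ is the average of the laws of $(W_l,Y_r)$. By
convexity, its relative entropy with respect to $\nu_0\times\nu_r$ is at
most $(\ln n)/R\leq\frac18$. By Pinsker's inequality, it is within total
variation distance $\frac14$ of $\nu_0\times\nu_r$.

Repeat the construction with a tree of height $k-r\geq r$, leaves drawn
from $\nu_r$, and the maps $\phi_{r+1},\ldots,\phi_k$. This gives
$Z_r,\ldots,Z_k$ with $\E[1-u_j(Z_j,Z_{j-1})]\leq\beta$ for $r<j\leq k$,
and the law of $(Z_k,Z_r)$ is also within $\frac14$ of $\nu_0\times\nu_r$.
We can therefore couple the two sequences so that $(Y_0,Y_r)=(Z_k,Z_r)$
with probability at least $\frac12$. The non-negative variable
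\[
 \Lambda=\sum_{j=1}^r\bigl(1-u_j(Y_j,Y_{j-1})\bigr)
        +\sum_{j=r+1}^k\bigl(1-u_j(Z_j,Z_{j-1})\bigr)
\]
has expectation at most $k\beta=\frac1{10}$. So there is an outcome with
$(Y_0,Y_r)=(Z_k,Z_r)$ and $\Lambda\leq\frac15$. For this outcome,
$(Y_1,\ldots,Y_r,Z_{r+1},\ldots,Z_k)$ is the required pure profile.
\end{proof}

\section{Conclusions}

On every interaction graph, the best worst-case guarantee available with
constant support comes from a fixed schedule of best responses, and the
best schedule is given by a set of dice.

Two questions remain. First, support 2 attains the threshold on complete
graphs and on directed cycles, while our general bound is $w_i+1$. We do
not know whether dice with two faces are always optimal. Second, the
exponent of $\log n$ needed to beat the threshold on $C_k$ lies between
$1/(k-1)$ and $1/\lfloor k/2\rfloor$. Already for the directed triangle,
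this leaves the range from about $\sqrt{\log n}$ to $\log n$.

\end{document}
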